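# Global Identifiability of Dynamic Causal Models with Unknown Nonlinear Hemodynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dynamic causal modeling (DCM) infers directed connections between brain regions from functional MRI (fMRI). Each region is observed through its own nonlinear hemodynamic system, so the method rests on the premise that neural and vascular parameters can be told apart. Existing identifiability theorems replace the hemodynamics by a known linear filter. We prove global identifiability of the original model, with the Balloon equations retained and nine hemodynamic and observation parameters unknown in every region. The data are the mean signals of a single run, started at rest and sampled at any repetition time. The design may be blocked or event-related, provided that its switching times are randomly jittered and that it repeats its conditions an explicit number of times, linear in the size of the model. We determine exactly which parameter values give the same data. When the stimuli can reach every region through endogenous connections, almost every parameter value is uniquely determined. The main step shows that any interval of the continuous signal after a stimulus determines the hidden blood flow, because the complex zeros of the flow appear as exponential singularities of the signal.

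## 1 Introduction

A state-space model with an unknown observation mechanism can often explain the same data in several ways, by moving features of the signal between the latent dynamics and the sensor. This possibility is of particular concern in fMRI. The blood-oxygen-level-dependent (BOLD) signal is a delayed, nonlinear transformation of neural activity, and the transformation varies across the brain. Regional hemodynamic differences can be large enough to mislead inference about which region drives another [1].

DCM [2] addresses the problem by estimating both parts together. A bilinear ordinary differential equation (ODE) describes neural activity, and a Balloon model [3–5] describes the hemodynamics of each region. Whether the data determine both parts has been examined numerically, through sensitivity analysis [6] and profile likelihoods [7]. Fales et al [8] give the first formal result by introducing Canonical DCM (CDCM), in which the Balloon model is replaced by one known convolution kernel. They prove identifiability for block designs with sufficiently long blocks, distinct real eigenvalues, and nondegenerate latent trajectories. They point to the nonlinear hemodynamics as the obstacle to a theory for the standard model, and they leave event-related designs open. Other recent results on latent brain networks assume that the latent signal is recoverable [9] or that the observation map is instantaneous [10].

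General results on analytic systems do not settle the question. Sontag [11] shows that $2p+1$ separate random experiments distinguish any two of the $p$-dimensional parameter values that can be distinguished at all. Sussmann [12] constructs universal inputs for continuously observed systems, and Sontag et al [13] show that pulses of varying width identify the input-output behavior of generic, continuously observed bilinear systems. Boullé et al [14] treat single experiments for linearly parameterized equations. None of these says which parameter values of a DCM are distinguishable, or what can be learned about them from one run on a fixed sampling grid.

In this paper we establish global identifiability of the standard model, in three steps. We first show that the BOLD signal determines blood flow, even though every parameter of the map between them is unknown. We then show, for a general analytic control system, that one run with jittered switching times and a fixed sampling rate determines the response to every input. Finally, we combine these results to describe all parameter values that fit the same data, and we give explicit generic conditions under which there is only one. We know of no earlier global identifiability theorem for DCM with Balloon hemodynamics.

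Several ideas in the proofs have precedents. Fefferman [15] identifies a neural network from the complex singularities of its output. Our continuation lemma is in the spirit of Painlevé's theory of movable singularities [16] and of the Gross star theorem. The sampling argument combines the dimension count of Sontag [11] with the dimension-raising argument of Krener [17], and the last step uses the methods of bilinear realization theory, as reviewed in [13].

Section 2 illustrates what can go wrong. Section 3 specifies the model and states the two main tools, and Section 4 contains the identifiability theorems. Section 5 applies them to two standard hypotheses, and Section 6 discusses their scope. Proofs are in Supplementary Material A.

## 2 Motivating Example

Let $\mathbf A$, $\mathbf B_i$ and $\mathbf C$ be the endogenous, modulatory and driving connections. Suppose first that each region is observed through a linear filter of unknown amplitude. For any positive diagonal matrix $\mathbf S$, the connections $(\mathbf{SAS}^{-1},\mathbf{SB}_i\mathbf S^{-1},\mathbf{SC})$ fit the data equally well once the amplitudes are adjusted. The strength of a connection between two regions is then not identifiable. A theorem that allows unknown regional amplitudes must therefore use the nonlinearity of the hemodynamics.

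Nonlinearity does not remove every ambiguity. In the Balloon model, neural activity drives blood flow through the linear filter $1/(\lambda^2+\kappa\lambda+\gamma)$. Take two regions, one stimulus, no modulation, $\mathbf C=(c_0,0)^\top$ with $c_0\ne0$, and $\gamma=0.32$ in both regions. Compare

$$
\mathbf A=\begin{bmatrix}-0.5&-0.175\\0.4&-0.5\end{bmatrix},\ \kappa=0.64,
\qquad\text{with}\qquad
\mathbf A'=\begin{bmatrix}-0.14&-0.625\\0.4&-0.5\end{bmatrix},\ \kappa'=1 .
$$

In both models the transfer function from the stimulus to the two flows is

$$
\frac{c_0\,(\lambda+0.5,\ 0.4)^\top}{(\lambda^2+\lambda+0.32)(\lambda^2+0.64\lambda+0.32)} .
$$

The BOLD signals therefore agree under every design, although the backward connections differ by a factor of more than three. A neural oscillation has been exchanged with a vascular one. We show that every ambiguity of a DCM whose regions all respond to the stimuli is confined to this linear stage.

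## 3 Methods

Throughout, dots denote time derivatives. Primes mark a second, competing model and never denote derivatives.

### 3.1 Model Specification

There are $d$ regions and $m$ stimuli. An *input* is a piecewise constant function $\mathbf u(t)\in\mathbb R^m$ with finitely many switches. The neural state $\mathbf z$, the vasoactive signals $s_\ell$ and the flows $f_\ell$ satisfy

$$
\dot{\mathbf z}=\Big(\mathbf A+\sum_{i=1}^m u_i\mathbf B_i\Big)\mathbf z+\mathbf{Cu},\qquad
\dot s_\ell=z_\ell-\kappa_\ell s_\ell-\gamma_\ell(f_\ell-1),\qquad \dot f_\ell=s_\ell . \tag{1}
$$

In each region, with the index $\ell$ suppressed, the volume $v$, the deoxyhemoglobin content $q$ and the mean BOLD signal $\mu$ satisfy

$$
\tau\dot v=f-v^{1/\alpha},\qquad
\tau\dot q=f\,\frac{1-(1-\rho)^{1/f}}{\rho}-v^{1/\alpha-1}q, \tag{2}
$$

$$
\mu=\beta+k_1(1-q)+k_2(1-q/v)+k_3(1-v). \tag{3}
$$

The resting blood volume is absorbed into $k_1,k_2,k_3$. The system starts at rest, with $\mathbf z=0$, $s_\ell=0$ and $f_\ell=v_\ell=q_\ell=1$. We observe $\mu_\ell(t_j)$ plus independent Gaussian noise at the times $t_j=jr$, $j=1,\dots,n$, where $r>0$ is the repetition time (TR).

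A *hypothesis* lists the $p_z$ entries of $\mathbf A,\mathbf B_i,\mathbf C$ that are free, including the diagonal of $\mathbf A$, and sets the others to zero. Each region has nine further unknowns: $\kappa_\ell$, $\gamma_\ell$ and $\psi_\ell=(\tau,\alpha,\rho,k_1,k_2,k_3,\beta)_\ell$. The parameter space $\Theta$ consists of all values $\theta$ for which the eigenvalues of $\mathbf A$ have negative real parts and, in every region,

$$
\kappa>0,\quad \kappa^2<4\gamma,\quad \tau>0,\quad 0<\alpha<1,\quad 0<\rho<1,\quad k_1,k_2>0,\quad k_1+k_3>0. \tag{4}
$$

The customary physiological values satisfy (4) [2,18].

Equation (1) has a solution for every input, whereas (2) is defined as long as the flow is positive. We call $\theta$ *admissible* for a run if all of its flows stay positive on $[0,t_n]$.

### 3.2 Recovery of Blood Flow from the BOLD Signal

After a stimulus ends, each flow in (1) is an exponential polynomial whose continuation tends to 1. This is all that the first result uses about the neural model.

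**Proposition 1.** *Let $(f,v,q,\mu)$ and $(f',v',q',\mu')$ be real solutions of (2)–(3) on an open interval $I$, with $f,v,f',v'>0$ and with parameters $\psi,\psi'$ satisfying (4). Suppose that $f$ and $f'$ extend to entire functions of finite order that tend to 1 along the positive real axis. If $\mu=\mu'$ on $I$, then $f=f'$. If also $f$ is not constant, then $\rho=\rho'$.*

The interval may be arbitrarily short, and the initial values of $v$ and $q$ need not be known. The proof continues $\mu$ to complex time, where the term $(1-\rho)^{1/f}$ makes it grow exponentially near each zero of $f$. The volume equation creates singularities of its own, but these are too mild to hide or imitate that growth. Thus $\mu$ determines the zeros of $f$, and the zeros determine $f$.

### 3.3 From a Single Sampled Run to All Inputs

A design consists of a stimulus sequence $\mathbf u^{(0)},\dots,\mathbf u^{(K)}$ and a *timing* $\mathbf T=(T_1,\dots,T_K)$, where $0=T_0<T_1<\dots<T_K<T_{K+1}=t_n$. The input equals $\mathbf u^{(b)}$ on block $b$, which runs from $T_b$ to $T_{b+1}$. A block may be much shorter than the TR, so event-related designs are included.

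We say that the design has $R$ *rounds* if there are indices $b_0<\dots<b_R$ such that, for each $i=1,\dots,R$, the blocks $b_{i-1},\dots,b_i$ together contain at least one scan and their stimulus vectors affinely span $\mathbb R^m$. For example, rest and one presentation of each stimulus form a round if a scan occurs among them. The spanning condition is the unconfoundedness condition of Fales et al [8].

Consider a general system $\dot x=F_{\mathbf u}(x,\vartheta)$ with scalar output $h(x,\vartheta)$. The state and parameter range over open subsets of $\mathbb R^N$ and $\mathbb R^p$. Assume that $F_{\mathbf u}$ is affine in $\mathbf u$, that $F_{\mathbf u}$ and $h$ are real analytic, and that the initial state $x_0$ satisfies $F_{\mathbf 0}(x_0,\vartheta)=0$ for all $\vartheta$. Call $\vartheta$ *silent* if, for every input, the output is zero for as long as the solution exists.

**Proposition 2.** *Fix the stimulus sequence and the scan times. For Lebesgue almost every timing with at least $2p+N+1$ rounds, every $\vartheta$ whose solution exists on $[0,t_n]$ and whose output vanishes at $t_1,\dots,t_n$ is silent.*

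We apply Proposition 2 to the difference of two models. The system is never reset and the scan times are not random. The jitter of the switching times is enough to exclude aliasing.

## 4 Identifiability of Model Parameters

As in [8], identifiability refers to noise-free observations at the scan times. Unprimed symbols refer to the true parameter $\theta^*$.

**Definition 3 (global identifiability).** An admissible $\theta^*\in\Theta$ is *globally identifiable* from a run if no other admissible $\theta'\in\Theta$ satisfies $\mu'_\ell(t_j)=\mu_\ell(t_j)$ for all $\ell$ and $j$.

Our first two assumptions are about the *experimental design*.

- **(A1)** The run has at least $2p_z+2d+27$ rounds.
- **(A2)** The timing is drawn from a distribution that has a Lebesgue density.

Assumption (A2) holds if each planned onset and offset is perturbed independently by a continuous random amount, however small. There is no condition on the TR or on the lengths of individual blocks.

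To state the main theorem, put $\mathbf g=\mathbf f-\mathbf 1$ and $\mathbf x=(\mathbf z,\mathbf s,\mathbf g)\in\mathbb R^{3d}$. Let $\mathbf M$ be the matrix for which (1) reads $\dot{\mathbf x}=\mathbf{Mx}$ when $\mathbf u=0$, and let $\pi\mathbf x=\mathbf z$. Let $\mathcal R$ be the linear span of the states $\mathbf x$ reachable from rest. For a competitor $\theta'$, define $\mathbf L:\mathbb R^{3d}\to\mathbb R^d$ by

$$
(\mathbf{Lx})_\ell=z_\ell+(\kappa'_\ell-\kappa_\ell)s_\ell+(\gamma'_\ell-\gamma_\ell)g_\ell .
$$

Region $\ell$ *responds* if $z_\ell\not\equiv0$ for some input.

**Theorem 4.** *Assume (A1)–(A2) and fix $\theta^*\in\Theta$. With probability one, the following statements hold for all $\theta'\in\Theta$, provided that $\theta^*$ and $\theta'$ are admissible.*

*(a) If region $\ell$ responds and $\mu'_\ell(t_j)=\mu_\ell(t_j)$ for all $j$, then $\psi'_\ell=\psi_\ell$, and $f'_\ell=f_\ell$ for every input.*

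*(b) If every region responds, then the two models have the same sampled means if and only if*

$$
\psi'_\ell=\psi_\ell\ \text{ for all }\ell,\qquad \mathbf C'=\mathbf C,\qquad
\mathbf A'\mathbf L=\mathbf{LM}\ \text{ and }\ \mathbf B_i'\mathbf L=\mathbf B_i\pi\ \text{ on }\mathcal R\ \text{ for all } i. \tag{5}
$$

*If the run has at least $4p_z+2d+45$ rounds, one event of probability one serves for all $\theta^*\in\Theta$.*

Theorem 4 needs no genericity of the parameters. It identifies the driving connections and seven of the nine regional parameters outright. Given the remaining two in each region, it describes the possible connectivities by linear equations. Part (a) uses no data from other regions, so it also applies when some neural populations are unobserved.

To solve (5), let $D_\ell(\lambda)=\lambda^2+\kappa_\ell\lambda+\gamma_\ell$. By (4) its roots, the *vascular poles* of region $\ell$, are not real. Let $\mathbf e_\ell$ be the $\ell$th coordinate vector. The other assumptions are about the *true parameters*. They are not imposed on competitors.

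- **(A3)** No proper subspace of $\mathbb R^d$ contains the columns of $\mathbf C$ and is invariant under $\mathbf A,\mathbf B_1,\dots,\mathbf B_m$.
- **(A4)** For each $\ell$, each root $\lambda$ of $D_\ell$ lies outside the spectrum of $\mathbf A$ and satisfies $\mathbf e_\ell^\top(\lambda\mathbf I-\mathbf A)^{-1}[\mathbf C,\mathbf B_1,\dots,\mathbf B_m]\ne0$.
- **(A5)** Either (i) the pairs $(\kappa_\ell,\gamma_\ell)$ are distinct, or (ii) no eigenvector of $\mathbf A$ with a nonreal eigenvalue is annihilated by all of $\mathbf B_1,\dots,\mathbf B_m$.

Assumption (A3) says that the stimuli can excite every direction of the neural state. Assumption (A4) says that no vascular pole coincides with a neural pole or is cancelled by a neural zero. Assumption (A5) excludes the exchange in Section 2, and it holds automatically when the eigenvalues of $\mathbf A$ are real. Complex and repeated eigenvalues are allowed.

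**Theorem 5.** *Assume (A1)–(A5). With probability one, $\theta^*$ is globally identifiable whenever it is admissible. With at least $4p_z+2d+45$ rounds, this holds simultaneously for all $\theta^*$ satisfying (A3)–(A5).*

The proof counts eigenvalues. If a competitor changes the vascular poles of a region, the true poles must become eigenvalues of $\mathbf A'$. Some true neural modes must then leave $\mathbf A'$ and become vascular poles of the competitor, which (A5) prevents.

The assumptions are close to necessary. When all connections are free, failure of (A3) or of the nonvanishing condition in (A4) produces a continuum of equivalent models (Section A.4). The example in Section 2 satisfies (A3)–(A4), so (A5) cannot be dropped.

Call a hypothesis *input-connected* if every region can be reached from a driven region by a directed path of free entries of $\mathbf A$.

**Corollary 6.** *Consider an input-connected hypothesis and either of the following models:*

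1. *the full model $\Theta$;*
2. *the submodel in which all regions share one unknown $\kappa$ and one fixed $\gamma$, provided that the graph of $\mathbf A$ is strongly connected and some $\mathbf B_i$ has a free entry.*

*Then (A3)–(A5) hold on an open set of parameters of full measure. For almost every timing with at least $4p_z+2d+45$ rounds, the Fisher information is nonsingular at almost every admissible parameter. Under independent repetitions of such a run and any prior density on the admissible parameters, the posterior is consistent at prior-almost every parameter.*

## 5 Application to Standard Hypotheses

Fales et al [8] analyze two hypotheses. The attention to visual motion model has $d=3$ and $p_z=10$, and the social cognition model has $d=2$ and $p_z=10$. Both graphs are strongly connected and have driving and modulatory connections, so both cases of Corollary 6 apply. Assumption (A1) asks for 53 and 51 rounds, respectively. In the second model, a round may consist of fixation, one inanimate trial and one animate trial.

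A jittered design of this size therefore generically determines all ten connectivity parameters, together with the 27 or 18 regional parameters. Such numbers of trials are feasible in rapid event-related experiments. The recorded runs analyzed in [8] have fewer rounds, and our theorems make no claim about those particular designs.

## 6 Discussion

We proved that the original DCM generically separates neural connectivity from unknown regional hemodynamics, using one finite run at any TR. The nonlinearity of the Balloon model is essential, because it fixes the regional scales that a linear model with unknown amplitudes leaves free. Regional variation in $(\kappa,\gamma)$ also helps, since by (A5) it prevents the exchange of neural and vascular modes.

The results are structural. They rely on the form of (2), and they give no numerical bound on the effect of noise. They are therefore compatible with the poor conditioning of some hemodynamic parameters reported in [6]. They also do not contain the theorem of [8], which concerns a different observation model and permits short designs on the scan grid and an unknown initial neural state.

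Two questions remain open for the Balloon model. One is whether jitter is needed, since designs locked to the scan grid have measure zero and are not covered. The other is whether the initial state may be unknown. Proposition 1 allows this, but Proposition 2 uses the start from rest.

# Supplementary Materials

## A Detailed Proofs

### A.1 Proof of Proposition 1

Put $a=1/\alpha>1$ and $c=-\log(1-\rho)>0$, and define

$$
w=\log v,\qquad H=v-\rho q,\qquad W=e^{(a-1)w}/\tau,\qquad \Phi=-c/f .
$$

Equations (2)–(3) become

$$
\tau\dot w=fe^{-w}-e^{(a-1)w}, \tag{S.1}
$$

$$
\dot H=fe^{\Phi}/\tau-WH, \tag{S.2}
$$

$$
\mu=\text{const}-(k_1/\rho+k_3)\,v+(k_1+k_2/v)\,H/\rho . \tag{S.3}
$$

These equations make sense for complex $t$, with $v=e^w$. Equation (S.2) is linear in $H$. Hence $H$ and $\mu$ continue analytically along any path that avoids the zeros of $f$ and along which $w$ continues. The first lemma supplies enough such paths.

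**Lemma S1.** *Let $f\not\equiv0$ be entire, and let $w$ be a holomorphic solution of (S.1) on a disc $\Delta$.*

*(a) If $w$ continues along a path up to, but not including, its endpoint $t_*$, then $|v|\to0$ or $|v|\to\infty$ along the path.*

*(b) Fix $t_0\in\mathbb C$. For all but countably many open rays with vertex $t_0$ that meet $\Delta$, the function $w$ continues from $\Delta$ along the whole open ray.*

**Proof.** (a) Since $a$ is real, the right side of (S.1) is bounded when $t$ and $\operatorname{Re}w$ are bounded. Suppose that $\operatorname{Re}w$ stays bounded along a sequence of points approaching the end of the path. Cauchy's existence theorem gives solutions on discs of a fixed radius about these points. One such disc contains the rest of the path, so $w$ continues to $t_*$, a contradiction. Hence $|\operatorname{Re}w|\to\infty$, and by continuity the sign is eventually constant.

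(b) **Step (i): passing a singularity.** Suppose that continuation along a segment stops at $t_*$, where $f(t_*)\neq0$. Put $\xi=e^w$ if $|v|\to0$, and $\xi=e^{(1-a)w}$ if $|v|\to\infty$. Then $\xi\to0$ and, respectively,

$$
\tau\dot\xi=f-e^{aw}\qquad\text{or}\qquad \tau\dot\xi=(a-1)(1-fe^{-aw}). \tag{S.4}
$$

The exponential in (S.4) has modulus $|\xi|^a$ in the first case and $|\xi|^{a/(a-1)}$ in the second. So there are $\lambda\ne0$ and $\epsilon>0$ such that, on any continuation,

$$
|\dot\xi-\lambda|\le|\lambda|/10\quad\text{whenever }|t-t_*|<\epsilon\text{ and }|\xi|<\epsilon .
$$

Choose $\delta<\epsilon$ so that $2|\lambda|\delta<\epsilon$ and $|\xi|<\epsilon$ on the part of the segment within distance $\delta$ of $t_*$. On that part, integration from $t_*$ gives $|\xi-\lambda(t-t_*)|\le|\lambda||t-t_*|/10$.

From any point of that part, continue along a circular arc centered at $t_*$, through an angle less than $\pi$ in either direction. As long as the continuation exists and $|\xi|<\epsilon$,

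$$
|\xi-\lambda(t-t_*)|\le\frac{1+\pi}{10}\,|\lambda||t-t_*|<\frac12|\lambda||t-t_*| .
$$

Thus $|\xi|$ stays bounded away from both $0$ and $\epsilon$ on the arc. By (a), the continuation does not stop. Continuations along nearby paths agree locally, so $w$ extends holomorphically to the disc $|t-t_*|<\delta$ slit along the prolongation of the segment beyond $t_*$.

**Step (ii): counting blocked rays.** For the ray of direction $\varphi$, let $R(\varphi)\le\infty$ be the distance from $t_0$ at which outward continuation from $\Delta$ stops. Only countably many open rays contain a zero of $f$. Suppose that the ray $\varphi$ contains none and that $R(\varphi)<\infty$. Apply Step (i) at the stopping point, with $\delta<R(\varphi)$.

Any other sufficiently close ray follows the given one into the slit disc and misses the slit. Continuation along it therefore reaches distance at least $R(\varphi)+\delta/2$. So $\varphi$ is a strict local minimum of $R$. A function has at most countably many strict local minima, because each is the unique minimizer on some interval with rational endpoints.

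In the same way, if inward continuation along a ray without zeros stops at a positive distance from $t_0$, its direction is a strict local maximum of the inward stopping distance. These directions are also countable. ∎

**Lemma S2.** *Let $w$ and $H$ be continued from a real solution on $I$ along a path that avoids the zeros of $f$ and ends with the open segment $t=t_0+\delta e^{i\varphi}$, $\delta\downarrow0$. Let $\nu\ge0$ be the order of vanishing of $f$ at $t_0$. Write $\Phi=\omega(t-t_0)^{-\nu}(1+O(\delta))$ and $\Gamma=\operatorname{Re}(\omega e^{-i\nu\varphi})$.*

*(a) If $\nu=0$ or $\Gamma<0$, then $|\mu|$ is bounded by a power of $1/\delta$.*

*(b) If $\nu\ge1$ and $\Gamma>0$, then $\log|\mu|\sim\Gamma\delta^{-\nu}$.*

**Proof.** Call a function on the segment *moderate* if both it and its reciprocal are bounded by a power of $1/\delta$ for small $\delta$. We claim that $v$ and $k_1+k_2/v$ are moderate and that $W=O(1/\delta)$. By Lemma S1(a) there are three cases.

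- Suppose that $w$ continues to $t_0$. Then $v$, $1/v$, $W$ and $k_1+k_2/v$ are holomorphic there. The last function is not identically zero, because it is the continuation of a positive function on $I$.
- Suppose that $|v|\to\infty$. The second equation in (S.4) gives $e^{(1-a)w}\sim(a-1)(t-t_0)/\tau$. Hence $W=O(1/\delta)$ and $v$ is moderate. Also $k_1+k_2/v\to k_1>0$.
- Suppose that $|v|\to0$. For small $\delta$ we have $\tau|\dot v|\le|f|+|v|$, so Gronwall's inequality gives $v=O(\delta^{\nu+1})$. Then $\tau\dot v=f+o(\delta^\nu)$, and $v$ is asymptotic to a nonzero multiple of $(t-t_0)^{\nu+1}$. Also $W\to0$.

The claim follows in each case. Consequently $J=\exp\int W\,dt$ is moderate, and (S.2) reads

$$
\frac{d}{dt}(JH)=Jfe^\Phi/\tau .
$$

In case (a), $e^\Phi$ is bounded. Integration and (S.3) give the result.

In case (b), put $\Lambda=Jfe^\Phi/(\tau\dot\Phi)$. Since $\dot\Phi\sim-\nu\omega(t-t_0)^{-\nu-1}$,

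$$
\dot\Lambda/\Lambda=\dot\Phi+W+\dot f/f-\ddot\Phi/\dot\Phi=\dot\Phi\,(1+O(\delta^\nu)).
$$

It follows that

$$
\frac{d}{dt}(JH)=\dot\Lambda\,(1+o(1)),\qquad -\frac{d}{d\delta}\log|\Lambda|\sim\nu\Gamma\delta^{-\nu-1}.
$$

The second relation shows that $|\Lambda|\to\infty$ and that $|\dot\Lambda|$ is at most a constant multiple of $-d|\Lambda|/d\delta$. Integrating the first relation therefore gives $JH=\Lambda+o(|\Lambda|)$. Thus $H$ is $e^\Phi$ times a moderate function. The last term of (S.3) dominates the others, and $\log|\mu|\sim\operatorname{Re}\Phi\sim\Gamma\delta^{-\nu}$. ∎

**Proof of Proposition 1.** Both solutions are holomorphic on a small disc $\Delta$ centered on $I$, and $\mu=\mu'$ there. Fix $t_0\in\mathbb C$. Call a direction $\varphi$ *good* if both solutions continue along a common path from $\Delta$ that avoids the zeros of $ff'$ and approaches $t_0$ along a segment of direction $\varphi$. The identity $\mu=\mu'$ persists along such a path.

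Good directions are dense. To see this, take any open sector with vertex $t_0$. Apply Lemma S1(b) to $w$ and $w'$, with the center of $\Delta$ as vertex. Some ray that avoids the zeros of $ff'$ carries both solutions to a small disc inside the sector. Apply the lemma again to that disc, with vertex $t_0$. All but countably many of the rays that meet it have good directions.

Suppose now that $f$ has a zero of order $\nu\ge1$ at $t_0$. There are infinitely many good directions with $\Gamma>0$. If $\nu'\ge1$, discard the finitely many with $\Gamma'=0$. Along each remaining direction, $\log|\mu'|=\log|\mu|\sim\Gamma\delta^{-\nu}$. Lemma S2 for the primed solution forces $\nu'=\nu$ and $\Gamma'=\Gamma$. As this holds for infinitely many directions, $\omega'=\omega$.

By symmetry, $f$ and $f'$ have the same zeros with the same multiplicities. Hadamard's factorization theorem gives $f'=e^Qf$ for a polynomial $Q$. We may take $Q$ real, since $f'/f>0$ on $I$. Both functions tend to 1, so $Q=0$ and $f'=f$.

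If $f$ has no zeros, the same factorization argument gives $f\equiv1$. Otherwise, $\omega'=\omega$ at a zero of $f=f'$ gives $c'=c$, and so $\rho'=\rho$. ∎

### A.2 Proof of Proposition 2

We use two standard facts.

- **(F1)** The zero set of a real analytic map on an open subset of Euclidean space is a countable union of analytic submanifolds [19].
- **(F2)** Let $\mathcal L$ be a Lie algebra of analytic vector fields, and let $\mathcal L(y)$ be the space of their values at $y$. If the flow of a member of $\mathcal L$ carries $y$ to $\tilde y$, its differential maps $\mathcal L(y)$ onto $\mathcal L(\tilde y)$. This is part of the Hermann–Nagano theorem [20].

**Step (i): reduction to one parameter value.** Discard the null set of timings in which a switch coincides with a scan. The remaining timings with enough rounds form finitely many open cells, on each of which every scan belongs to a fixed block. Fix one cell.

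Consider the pairs $(\vartheta,\mathbf T)$ for which $\vartheta$ is not silent and the solution exists on $[0,t_n]$. They form an open set, on which the $n$ sampled outputs are analytic. Let $\mathcal W$ be the common zero set of these outputs. Suppose that the projection of $\mathcal W$ to the timings is not null.

By (F1) and Sard's theorem, the projection is a submersion at some point of an analytic submanifold of $\mathcal W$. It therefore has an analytic local section $\mathbf T\mapsto(\vartheta(\mathbf T),\mathbf T)$. On a smaller open set, $\vartheta(\mathbf T)$ has constant rank at most $p$. A level set is an analytic manifold $Z$ of timings, with $\dim Z\ge K-p$, on which all sampled outputs vanish for one fixed nonsilent $\vartheta$. We obtain a contradiction by showing that this $\vartheta$ is silent, and we now omit it from the notation.

**Step (ii): the dimension of the attained states.** For $\mathbf T\in Z$, let $x_b(t;\mathbf T)$ be the solution with constant input $\mathbf u^{(b)}$ that agrees with the trajectory on block $b$. It depends only on $T_1,\dots,T_b$. The rank of $\mathbf T\mapsto x_b(t;\mathbf T)$ on $Z$ does not depend on $t$, because flows are diffeomorphisms.

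Shrink $Z$ to a connected neighborhood of a point $\mathbf T^\circ$ at which all these ranks are locally constant. Denote the ranks by $N_b$, so that $N_0=0$ and $N_b\le N$. If $Z$ is small enough, $x_b$ is defined on an open interval $I_b$ that contains the closure of block $b$ for every $\mathbf T\in Z$. By the constant rank theorem we may also assume that

$$
Y_b=\{(t,x_b(t;\mathbf T)):t\in I_b,\ \mathbf T\in Z\}
$$

is a connected embedded analytic manifold of dimension $N_b+1$. Write $X_{\mathbf u}=\partial_t+F_{\mathbf u}$. Then $X_{\mathbf u^{(b)}}$ is tangent to $Y_b$.

Differentiate the identity $x_b(T_b;\mathbf T)=x_{b-1}(T_b;\mathbf T)$ along $Z$ at $\mathbf T^\circ$. With differentials taken at fixed $t=T_b^\circ$, this gives

$$
dx_b=dx_{b-1}+\big(F_{\mathbf u^{(b-1)}}-F_{\mathbf u^{(b)}}\big)\,dT_b .
$$

Hence $N_b\ge N_{b-1}-1$ for every $b$.

Call switch $b$ *free* if $dT_b$ is not a linear combination of $dT_1,\dots,dT_{b-1}$ on the tangent space of $Z$ at $\mathbf T^\circ$. Exactly $\dim Z$ switches are free, so at most $p$ are not. For a free switch, the map

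$$
\mathbf T\mapsto\big(T_b,\ x_{b-1}(T_b;\mathbf T)\big)
$$

has rank $N_{b-1}+1$ at $\mathbf T^\circ$ and takes values in both $Y_{b-1}$ and $Y_b$. Hence $N_b\ge N_{b-1}$. Call a free switch *stationary* if $N_b=N_{b-1}$. In that case the map is a submersion into both manifolds at $\mathbf T^\circ$, so they share a nonempty subset that is open in each.

The rank falls by at most $p$ in total and never exceeds $N$. It therefore rises at no more than $N+p$ switches. Together with the switches that are not free, at most $N+2p$ switches fail to be stationary. Different rounds have disjoint sets of internal switches. So there is a round all of whose internal switches are stationary.

**Step (iii): an invariant manifold.** An analytic vector field that is tangent to a connected analytic submanifold on a nonempty open subset is tangent to it everywhere. Tangency therefore passes in both directions across a stationary switch.

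Let $Y=Y_b$, where $b$ is a block of the chosen round that contains a scan $t_j$. Then $X_{\mathbf u}$ is tangent to $Y$ for every stimulus vector $\mathbf u$ of the round. These vectors affinely span $\mathbb R^m$, so $X_{\mathbf u}$ is tangent to $Y$ for all $\mathbf u\in\mathbb R^m$. The same holds for every member of the Lie algebra $\mathcal L$ that these fields generate.

Since $x_0$ is an equilibrium at rest, $\partial_t=X_{\mathbf 0}$ at the point $(0,x_0)$. Every point $y\in Y$ is reached from $(0,x_0)$ by flows of the fields $X_{\mathbf u}$, forward or backward. These flows preserve $\partial_t$, because $F_{\mathbf u}$ does not depend on $t$. By (F2), $\partial_t\in\mathcal L(y)$. Hence $\partial_t$ is tangent to $Y$.

**Step (iv): conclusion.** The function $h$ vanishes on the slice $\{t=t_j\}$ of $Y$ and is constant along the flow of $\partial_t$. That flow is transverse to the slice, so $h$ vanishes on an open subset of $Y$, and thus on all of $Y$. By tangency, all iterated Lie derivatives $F_{\mathbf u_1}\cdots F_{\mathbf u_k}h$, $k\ge0$, vanish at the state $x(t_j;\mathbf T^\circ)$.

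Let $\mathcal N$ be the set of states at which all these functions vanish. Along a constant-input trajectory through a point of $\mathcal N$, each of them is analytic in time and has zero Taylor series. So $\mathcal N$ is invariant under all inputs, forward and backward in time. Following the run backward gives $x_0\in\mathcal N$. Every trajectory from $x_0$ then stays in $\mathcal N$, where $h=0$. Thus $\vartheta$ is silent, a contradiction. ∎

### A.3 Proof of Theorem 4

**Step (i): equal signals for all inputs.** Fix $\ell$. Apply Proposition 2 to the system formed by the states $(\mathbf z,s_\ell,f_\ell,v_\ell,q_\ell)$ of both models, on the domain where flows and volumes are positive. Take $h=\mu_\ell-\mu'_\ell$. Here $N=2d+8$.

The unknown $\vartheta$ consists of the competitor's connections and its nine parameters in region $\ell$. Thus $p=p_z+9$ and $2p+N+1=2p_z+2d+27$. For the simultaneous statement, include the corresponding true parameters in $\vartheta$. This doubles $p$ and gives $4p_z+2d+45$.

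Take a timing outside the union of the $d$ exceptional null sets. If the samples of region $\ell$ agree, then $\mu_\ell=\mu'_\ell$ for every input, for as long as both flows are positive. At $t=0$ this gives $\beta=\beta'$. We omit $\ell$ in the next two steps.

**Step (ii): equal flows.** Take an input $\mathbf u$ and a time $t_*$, and set $\mathbf u=0$ after $t_*$. For small $|\epsilon|$, the input $\epsilon\mathbf u$ keeps both flows positive on $[0,t_*+1]$. On $(t_*,t_*+1)$ both flows are exponential polynomials. Their continuations tend to 1, since the eigenvalues of $\mathbf M$ and $\mathbf M'$ have negative real parts.

Proposition 1 and continuity give $f(t_*)=f'(t_*)$. As solutions of (1), both sides are entire functions of $\epsilon$, so they also agree at $\epsilon=1$. Hence $f=f'$ for every input.

Since the region responds, we can choose $\mathbf u$ and $t_*$ with $f(t_*)\ne1$. By analyticity this also holds for $\epsilon\mathbf u$ with arbitrarily small $\epsilon\ne0$. The exponential polynomial is then not constant, and Proposition 1 gives $\rho=\rho'$.

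**Step (iii): the other entries of $\psi$.** Put $\chi=q/v$ and $E(f)=(1-e^{-c/f})/\rho$. Equations (2)–(3) give

$$
\tau v\dot\chi=f\,(E(f)-\chi),
$$

$$
\mu-\beta=(k_1+k_2)(1-\chi)+(k_1+k_3)(1-v)-k_1(1-\chi)(1-v). \tag{S.5}
$$

We have $E(1)=1$, and the derivative of $E$ at 1 is $-\eta$, where $\eta=c(1-\rho)/\rho>0$. By Step (ii), $\eta$ is the same in both models.

For the input $\epsilon\mathbf u$ just chosen, write $f=1+\epsilon^k\phi+O(\epsilon^{k+1})$ on bounded time intervals, with $k\ge1$ and $\phi\not\equiv0$. The function $\phi$ is continuous and piecewise an exponential polynomial, since it is a coordinate of a linear system with piecewise constant coefficients. In particular it has a nonzero Laplace transform. The coefficients $v_k$ and $\chi_k$ of $\epsilon^k$ in $v$ and $\chi$ start at zero and satisfy

$$
\tau\dot v_k=\phi-av_k,\qquad \tau\dot\chi_k=-\eta\phi-\chi_k .
$$

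By (S.5), the Laplace transform of the coefficient of $\epsilon^k$ in $\mu$ is that of $\phi$ multiplied by

$$
\frac{(k_1+k_2)\eta}{\tau\lambda+1}-\frac{k_1+k_3}{\tau\lambda+a}.
$$

This rational function is therefore the same in both models. By (4), both residues are nonzero and $-a/\tau<-1/\tau$. The poles determine $\tau$ and $a$. The residues then determine $k_1+k_2$ and $k_1+k_3$.

The two models now have the same $v$ and $\chi$, so (S.5) gives $(k_1-k_1')(1-\chi)(1-v)=0$. Just after the first time at which it departs from zero, $\phi$ has a constant nonzero sign. Both $v_k$ and $\chi_k$ are nonzero there. The coefficient of $\epsilon^{2k}$ therefore gives $k_1=k_1'$. This proves (a).

**Step (iv): the linear equations.** Write $\iota\boldsymbol\zeta=(\boldsymbol\zeta,0,0)$, so that $\mathbf L\iota=\mathbf I$ and (1) reads

$$
\dot{\mathbf x}=\mathbf{Mx}+\iota\Big(\sum_iu_i\mathbf B_i\pi\mathbf x+\mathbf{Cu}\Big). \tag{S.6}
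$$

Suppose that every region responds and all sampled means agree. By (a), $\mathbf g'=\mathbf g$ and $\mathbf s'=\mathbf s$ for every input. The equation for $\dot s_\ell$ then gives $\mathbf z'=\mathbf{Lx}$. Steer the system to any reachable $\mathbf x$, apply any constant $\mathbf u$, and differentiate this identity:

$$
\mathbf{LMx}+\sum_iu_i\mathbf B_i\pi\mathbf x+\mathbf{Cu}
=\mathbf A'\mathbf{Lx}+\sum_iu_i\mathbf B'_i\mathbf{Lx}+\mathbf C'\mathbf u .
$$

Taking $\mathbf x=0$ gives $\mathbf C'=\mathbf C$. Comparing coefficients in $\mathbf u$ gives the remaining equations of (5) on reachable states, and hence on their span.

Conversely, if (5) holds, then $(\mathbf{Lx},\mathbf s,\mathbf g)$ solves the competitor's equations (1) from rest. The flows agree, and since $\psi'_\ell=\psi_\ell$, so do the signals. ∎

### A.4 Proof of Theorem 5

**Step (i): the reachable span.** Velocities of trajectories from rest lie in $\mathcal R$. By (S.6), $\mathcal R$ is therefore invariant under $\mathbf M$ and each $\iota\mathbf B_i\pi$, and it contains the columns of $\iota\mathbf C$. Since $\pi\mathbf M=\mathbf A\pi$, Assumption (A3) gives $\pi\mathcal R=\mathbb R^d$. It follows that every region responds, and that $\iota\boldsymbol\zeta\in\mathcal R$ for every column $\boldsymbol\zeta$ of $[\mathbf C,\mathbf B_1,\dots,\mathbf B_m]$.

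Let $\theta'$ have the same sampled means as $\theta^*$. By Theorem 4 it satisfies (5). Put $\mathcal J=\{\ell:D'_\ell\ne D_\ell\}$. If $\mathcal J$ is empty, then $\mathbf L=\pi$, and (5) gives $\theta'=\theta^*$. Suppose that $\mathcal J$ is not empty, and complexify all spaces.

**Step (ii): neural modes.** The subspace $\ker\pi$ is $\mathbf M$-invariant, and the eigenvalues of $\mathbf M$ on it are the vascular poles. By (A4), these are not eigenvalues of $\mathbf A$. So $\ker\pi$ has a complementary spectral subspace $\mathcal E$, which $\pi$ maps isomorphically onto $\mathbb C^d$. The invariant subspace $\mathcal R$ splits along this decomposition and projects onto $\mathbb C^d$. Hence $\mathcal E\subseteq\mathcal R$.

Define $\mathbf P=\mathbf L(\pi|_{\mathcal E})^{-1}$. By (5),

$$
\mathbf{PA}=\mathbf A'\mathbf P,\qquad \mathbf B_i=\mathbf B_i'\mathbf P. \tag{S.7}
$$

For $\ell\notin\mathcal J$, the $\ell$th row of $\mathbf P$ is $\mathbf e_\ell^\top$. Thus

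$$
\operatorname{rank}\mathbf P\ge d-|\mathcal J|. \tag{S.8}
$$

If $\mathbf A\boldsymbol\xi=\lambda\boldsymbol\xi$, the corresponding vector of $\mathcal E$ has $g_\ell=\xi_\ell/D_\ell(\lambda)$ and $s_\ell=\lambda g_\ell$. Therefore

$$
(\mathbf P\boldsymbol\xi)_\ell=\xi_\ell\,D'_\ell(\lambda)/D_\ell(\lambda). \tag{S.9}
$$

**Step (iii): vascular modes.** Let $\ell\in\mathcal J$, and let $\lambda$ be a root of $D_\ell$. A nonreal root determines a monic real quadratic, so $D'_\ell(\lambda)\ne0$. By (A4), choose a column $\boldsymbol\zeta$ of $[\mathbf C,\mathbf B_1,\dots,\mathbf B_m]$ with $\mathbf e_\ell^\top(\lambda\mathbf I-\mathbf A)^{-1}\boldsymbol\zeta\ne0$.

Let $\mathbf x\in\mathcal R$ be the spectral projection of $\iota\boldsymbol\zeta$ for the eigenvalue $\lambda$ of $\mathbf M$. Since $\mathbf M$ is diagonalizable on $\ker\pi$, we have $\mathbf{Mx}=\lambda\mathbf x$ and $\mathbf x=(0,\lambda\mathbf g,\mathbf g)$. Taking the residue of the resolvent at $\lambda$ gives

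$$
g_\ell=\frac{\mathbf e_\ell^\top(\lambda\mathbf I-\mathbf A)^{-1}\boldsymbol\zeta}{2\lambda+\kappa_\ell}\ne0 .
$$

Then $(\mathbf{Lx})_\ell=D'_\ell(\lambda)g_\ell\ne0$, and (5) gives $\mathbf A'\mathbf{Lx}=\lambda\mathbf{Lx}$. So every root of every $D_\ell$ with $\ell\in\mathcal J$ is an eigenvalue of $\mathbf A'$.

Let $\nu\ge2$ be the number of distinct such roots. By (S.7), the range of $\mathbf P$ is $\mathbf A'$-invariant, and the eigenvalues of $\mathbf A'$ on it are eigenvalues of $\mathbf A$. None of the $\nu$ roots is among them, so

$$
\operatorname{rank}\mathbf P\le d-\nu. \tag{S.10}
$$

**Step (iv): contradiction.** Under (A5)(i), $\nu=2|\mathcal J|$, and (S.10) contradicts (S.8).

Under (A5)(ii), use (S.10) and (S.7) to see that $\ker\mathbf P$ is a nonzero $\mathbf A$-invariant subspace. It contains an eigenvector $\boldsymbol\xi$ of $\mathbf A$, and (S.7) gives $\mathbf B_i\boldsymbol\xi=0$ for every $i$. By (S.9), the eigenvalue is a root of some $D'_\ell$, so it is not real. This contradicts (A5)(ii). ∎

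**Necessity of (A3) and of the nonvanishing condition in (A4).** Let all connections be free. If (A3) fails, $\mathbf z$ stays in a proper subspace. Small changes of $\mathbf A$ that vanish on this subspace leave all signals unchanged.

Suppose next that the roots of $D_\ell$ lie outside the spectrum of $\mathbf A$ but that the row vector in (A4) vanishes at one root, and hence at both. In the partial fraction expansions of the transfer functions from the forcing $\sum_iu_i\mathbf B_i\mathbf z+\mathbf{Cu}$ to $g_\ell$ and $s_\ell$, the vascular terms are then zero. On $\mathcal R$ this gives

$$
g_\ell=\mathbf e_\ell^\top D_\ell(\mathbf A)^{-1}\mathbf z,\qquad s_\ell=\mathbf e_\ell^\top\mathbf A D_\ell(\mathbf A)^{-1}\mathbf z .
$$

For any small change of $(\kappa_\ell,\gamma_\ell)$ alone, we thus have $\mathbf L=\mathbf P\pi$ on $\mathcal R$ for a matrix $\mathbf P$ close to $\mathbf I$. The choice $\mathbf A'=\mathbf{PAP}^{-1}$, $\mathbf B'_i=\mathbf B_i\mathbf P^{-1}$, $\mathbf C'=\mathbf C$ satisfies (5).

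### A.5 Proof of Corollary 6

We use the structural controllability theorem [21,22] in the following form. If the diagonal of $\mathbf A$ is free and every state is accessible from an input, then $(\mathbf A,\mathbf C)$ is controllable for all values of the free entries outside a proper algebraic set.

Controllability implies (A3). It also implies that each rational row vector $\mathbf e_\ell^\top(\lambda\mathbf I-\mathbf A)^{-1}\mathbf C$ is not identically zero. For fixed connections, (A4) therefore excludes only finitely many values of each vascular pole. This is a null set of $(\kappa_\ell,\gamma_\ell)$ in the first model, and a null set of $\kappa$ in the second.

In the first model, (A5)(i) fails only on a null set. In the second, apply the structural controllability theorem to $\mathbf A^\top$ and $[\mathbf B_1^\top,\dots,\mathbf B_m^\top]$. Outside a proper algebraic set this pair is controllable, so no eigenvector of $\mathbf A$ is annihilated by all the $\mathbf B_i$. This gives (A5)(ii). Controllability, (A4) and (A5)(i) are open conditions, which proves the first assertion.

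By the simultaneous form of Theorem 5, for almost every timing the map from parameters to sampled means is injective on an open subset of the admissible parameters that has full measure among them. This map is analytic. By the constant rank theorem, its Jacobian has full column rank somewhere on each component of that subset, and hence almost everywhere. With Gaussian noise, full column rank is equivalent to nonsingularity of the Fisher information.

Finally, Doob's theorem [23, Theorem 10.10] states that in an identifiable Euclidean model with independent, identically distributed observations, the posterior is consistent at prior-almost every parameter. It applies to the set of injectivity, which has prior probability one. ∎
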